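# Dimension-Free Resampling in Massive Generalized Linear Models via Rotated Subsamples

Claude

*Autonomous unpublished manuscript*

## Abstract

The subsampled residual bootstrap of Ganguly, Sengupta and Ghosh draws $b$ residuals per replicate and copies them across the $n$ rows of a regression. We ask whether $b$ has to grow with $n$ or with the number $p$ of predictors. If residuals are copied through any matrix, the Euclidean norm of the error already requires $b$ of order $p$ in general. We show that no growth is needed if the $b$ shared draws instead rotate small tables of residuals attached to the rows.

Each replicate of the resulting method has exactly the residual bootstrap law. For every design and every convex root, the average over $R$ replicates has variance at most $1/R+1/b$ times the variance of the root, plus a term proportional to the largest leverage. Redrawing about $p$ tables per replicate reduces that term to order $1/R$. Hence $\min(\sqrt n,n/p)$ replicates can be had for the cost of one, up to a logarithm. For the wild bootstrap and the smoothed residual bootstrap, bounds of the same kind hold for all square-integrable roots. All bounds are finite-sample, and the rate $1/R$ is optimal in high dimension.

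## 1. Introduction

In massive regression problems, assessing an estimate can cost more than computing it. Inference for a linear or generalized linear model (GLM) usually rests on the distribution of a root function, such as $\|\hat\beta-\beta\|_2$ or the largest standardized coordinate of $\hat\beta-\beta$. The residual bootstrap (RB) of Freedman (1981) estimates this distribution from $R$ replicates, each costing $O(np)$ operations.

Ganguly, Sengupta and Ghosh (2023) proposed the subsampled residual bootstrap (SRB) to lower this cost. The rows are divided once into $b$ groups, and all rows in a group receive the same resampled residual. Since the grouping never changes, a replicate costs $O(bp)$ after one pass over the design. Their theory keeps $p$ fixed, and they recommend $b\gg\sqrt n$.

A frozen grouping distorts the joint law of the $p$ coefficients, and for $b<p$ it confines all replicates to a proper subspace. The practitioner, however, needs only the law of one root, or a few, chosen in advance. This suggests the following question.

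> If the grouping is frozen and each group shares one random draw, must the number of groups grow with $n$ or $p$ in order to reproduce the bootstrap distribution of a given root?

The answer depends on how a row uses its group's draw. If rows copy a residual, even with arbitrary signs and weights, then $b$ must in general be of order at least $p$ (Theorem 5). We propose instead to give each row a private circular table of at most four residuals, which the shared draw rotates. We call this the *rotated subsampled residual bootstrap* (RSRB).

Let $W$ be the standardized RB error, $\hat\sigma^2$ the residual variance and $h_{\max}$ the largest leverage. Our main result is that, for every convex $g$, the average $\bar g$ over $R$ RSRB replicates satisfies

$$
E\{\bar g-Eg(W)\}^2\le\Big(\frac1R+\frac1b\Big)\operatorname{Var}g(W)+\min\Big\{h_{\max},\frac{2}{\lambda R}\Big\}\,\hat\sigma^2E\|\nabla g(W)\|^2. \tag{1}
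$$

Here $\lambda\ge0$ is a tuning constant, and on average at most $\lambda p$ rows are redrawn per replicate. The inequality holds for all $n$, $p$, designs and residuals. Thus $b$ can be chosen in the same way as $R$, from the desired Monte Carlo accuracy alone.

Section 1.1 discusses earlier work. Sections 2 and 3 describe the method for linear models and GLMs. Section 4 states the theory, Section 5 covers tuning, and Section 6 concludes. The Appendix contains the proofs.

### 1.1 A brief review of related work

The residual bootstrap was extended to GLMs in one-step form by Moulton and Zeger (1991). The wild bootstrap (Wu, 1986; Mammen, 1993) is its counterpart for heteroskedastic errors. The bag of little bootstraps (Kleiner et al., 2014) and the subsampled double bootstrap (Sengupta et al., 2016) need only $b\to\infty$ for first-order consistency. They resample whole observations, so they do not keep the design fixed, and their guarantees are asymptotic for a fixed target. The cheap bootstrap (Lam, 2022; Lam and Liu, 2022; He et al., 2026) reduces the number of replicates and pays the full price for each.

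Outside statistics, the closest work is in numerical integration. Dick et al. (2015) multiply a matrix by all points of a lattice rule at once, using a grouping of coordinates and a fast Fourier transform. They remark that their method does not work under general random shifts. Toeplitz Monte Carlo (Dick et al., 2021) is fast and has exact marginal laws, but for a sample mean its consecutive replicates share all but one summand.

Several of our ingredients are classical:

- random shifts modulo one (Cranley and Patterson, 1976) and random grouping (Charikar et al., 2002);
- mixtures of laws with few atoms and prescribed moments (Winkler, 1988; Pinelis, 2009);
- the decomposition of Efron and Stein (1981) and its use for convex functions (Boucheron et al., 2013);
- sampling rows by leverage (Drineas et al., 2006).

Controlling Monte Carlo error through pairwise covariances goes back at least to Chor and Goldreich (1989). For $\pm1$ multipliers, a guarantee like part 1 of Theorem 4 can also be assembled from pairwise independent bits and the Walsh–Hadamard transform, as in the Goldreich–Levin (1989) algorithm. The residual bootstrap is harder because its alphabet has $n$ letters. To our knowledge, no earlier method for it combines exact marginal laws, a cost per replicate free of $n$, and an error bound free of the dimension.

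## 2. Rotated Subsampling for Linear Models

Consider $Y=X\beta+\epsilon$ with a fixed $n\times p$ design of full column rank, and let $\hat\beta$ be the least squares estimator. Write $u_i'$ for the rows of $U=X(X'X)^{-1/2}$ and $h_i=\|u_i\|^2$ for the leverages. Then

$$
\sum_i u_iu_i'=I_p,\qquad \sum_i h_i=p,\qquad \sum_k(u_i'u_k)^2=h_i. \tag{2}
$$

Let $\hat r_1,\dots,\hat r_n$ be the centered residuals, with or without a leverage correction. Denote their empirical distribution by $\hat F$ and its variance by $\hat\sigma^2$. All probabilities below are conditional on the data.

### 2.1 RB and SRB under the linear model

RB draws $\epsilon_1^*,\dots,\epsilon_n^*$ independently from $\hat F$ and returns

$$
\hat\beta^*=\hat\beta+(X'X)^{-1/2}W,\qquad W=\sum_{i=1}^n u_i\epsilon_i^*.
$$

Every root $T_n(\hat\beta^*,\hat\beta)$ is therefore a function of $W$. Contrasts and norms of $\hat\beta^*-\hat\beta$ are convex functions of $W$.

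SRB replaces $W$ by $W_J=U'J'\epsilon^*_{(b)}$. Here $\epsilon^*_{(b)}$ consists of $b$ independent draws from $\hat F$, and $J=(I_b\cdots I_b)$. Equivalently, row $i$ receives

$$
\hat F^{-1}(V_{j_i}),\qquad j_i\equiv i \pmod b, \tag{3}
$$

where $V_1,\dots,V_b$ are independent uniform variables on $[0,1)$.

### 2.2 RSRB under the linear model

We first write $\hat F$ as a finite mixture

$$
\hat F=\sum_{\omega\in\Omega}\mu_\omega F_\omega,\qquad \mu_\omega>0, \tag{4}
$$

in which **each $F_\omega$ has at most four atoms, mean $0$ and variance $\hat\sigma^2$**. Result 1 in the Appendix constructs such a mixture in $O(n)$ operations. The *table* $Q_\omega$ is the function of period one that takes each atom of $F_\omega$ on a subinterval of $[0,1)$ whose length is that atom's mass.

Fix $b\ge1$ and $\lambda\ge0$, and put $\rho_i=\min(1,\lambda h_i)$. Each row first receives an independent *state* $(\omega_i,j_i,\xi_i)$ with independent components: a table $\omega_i\sim\mu$, a group $j_i$ uniform on $\{1,\dots,b\}$, and a phase $\xi_i$ uniform on $[0,1)$. Then, for $t=1,\dots,R$:

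1. Draw independent uniform variables $V_1^{(t)},\dots,V_b^{(t)}$.
2. With the current states, define
$$
\epsilon_i^{(t)}=Q_{\omega_i}\big(\xi_i+V_{j_i}^{(t)}\big),\qquad W^{(t)}=\sum_i u_i\epsilon_i^{(t)}, \tag{5}
$$
and return $\hat\beta^{(t)}=\hat\beta+(X'X)^{-1/2}W^{(t)}$.
3. Independently for each $i$, replace the state of row $i$ by a fresh one with probability $\rho_i$.

For $\lambda=0$ all states are frozen and, as in SRB, each replicate uses only $b$ new random numbers.

The $n$ values in (5) are never listed. The total contribution of group $j$ is a step function of the single variable $V_j$, and each row adds at most four jumps to it. One pass over the rows therefore tabulates these functions at all the arguments that will be needed.

**Remark:** One could add phases directly in (3). The table $\hat F^{-1}$ has up to $n$ jumps, however, and the saving would be lost. Small tables restore it. They must have mean zero, since otherwise their means would give all replicates a common random offset of the same order as $W$.

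## 3. Rotated Subsampling for Generalized Linear Models

For a GLM, let $\hat B=\hat V^{1/2}\hat\Delta X$ be the weighted design at the maximum likelihood estimate. Here $\hat V$ and $\hat\Delta$ are diagonal. They contain the fitted variances and the derivatives of the natural parameter with respect to the linear predictor. The one-step residual bootstrap is

$$
\hat\beta^*=\hat\beta+(\hat B'\hat B)^{-1}\hat B'\epsilon^*,
$$

with $\epsilon^*$ drawn from the centered standardized Pearson residuals. We define RSRB by using $\hat B$ in place of $X$ and these residuals in place of the $\hat r_i$. Our results are conditional on the data, so they apply to any link function.

There is also a *wild version*. Suppose the multipliers $\zeta_i$ have a fixed law with finitely many atoms, such as the Rademacher or Mammen law, and let $Q$ be its table. The target is now $W=\sum_i u_i\hat r_i\zeta_i$. We take $\lambda=0$ and $\epsilon_i^{(t)}=\hat r_iQ(\xi_i+V_{j_i}^{(t)})$. No mixture is needed.

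## 4. Finite-Sample Theory for Rotated Subsampling

We use one standing assumption.

**Assumption 1.** *The matrix $X$, or $\hat B$ for a GLM, has full column rank, and $\hat F$ has mean zero and variance $\hat\sigma^2>0$.*

Write

$$
\bar g=\frac1R\sum_{t=1}^R g(W^{(t)}),\qquad \kappa=\min\Big\{h_{\max},\frac2{\lambda R}\Big\},
$$

with $\kappa=h_{\max}$ when $\lambda=0$. Roots may depend on the data, but not on the random numbers of the algorithm.

Costs count elementary real operations and uniform draws. As in the accounting for RB and SRB, we take $(X'X)^{-1}X'$, the leverages and the residuals as given.

**Theorem 1.** *Suppose Assumption 1 holds and $R\ge2$.*

1. *For each $t$, the variables $\epsilon_1^{(t)},\dots,\epsilon_n^{(t)}$ are independent with law $\hat F$. In particular, $E\bar g=Eg(W)$ for every $g$.*
2. *If $\lambda=0$, all $R$ replicates can be computed in $O\{(n+bR)(p+\log R)\}$ operations. In general the expected cost is*
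$$
O\{n(p+\log R)+R(b+\lambda p)\,p\log R\}.
$$

The same proof covers the wild version, with constants depending on the number of atoms. RSRB thus has no bias relative to the bootstrap it replaces, for any $b$. Its error is purely Monte Carlo variance, which we now bound.

### 4.1 Convex roots

For a convex function, $\nabla$ denotes any choice of subgradient.

**Theorem 2.** *Under Assumption 1, every convex $g:\mathbb R^p\to\mathbb R$ satisfies*

$$
\operatorname{Var}\bar g\le\Big(\frac1R+\frac1b\Big)\operatorname{Var}g(W)+\kappa\,\hat\sigma^2E\|\nabla g(W)\|^2 .
$$

Together with Theorem 1, this is (1). The quantity $\hat\sigma^2E\|\nabla g(W)\|^2$ is the bound that the Poincaré inequality would give for $\operatorname{Var}g(W)$ if $W$ were normal. With $b=R$ and $\lambda=1$ we obtain

$$
\operatorname{Var}\bar g\le\frac2R\big\{\operatorname{Var}g(W)+\hat\sigma^2E\|\nabla g(W)\|^2\big\}. \tag{6}
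$$

If also $R\le\min(\sqrt n,n/p)$, the total expected cost is $O(np\log R)$, compared with $O(npR)$ for RB.

The next theorem concerns quantiles. Let $q_\alpha$ be the lower $\alpha$-quantile of $T(W)$, and let $\hat q_\alpha$ be the lower empirical $\alpha$-quantile of $T(W^{(1)}),\dots,T(W^{(R)})$.

**Theorem 3.** *Suppose Assumption 1 holds. Let $T:\mathbb R^p\to\mathbb R$ be convex, and let $L>0$ satisfy $E\|\nabla T(W)\|^2\le L^2$. For $\eta>0$ and $0<\delta<\min(\alpha,1-\alpha)$,*

$$
q_{\alpha-\delta}-\eta\hat\sigma L\ \le\ \hat q_\alpha\ \le\ q_{\alpha+\delta}+\eta\hat\sigma L
$$

*with probability at least*

$$
1-\frac1{\delta^2}\Big(\frac1{2R}+\frac1{2b}+\frac{8\kappa}{\eta^2}\Big).
$$

A Lipschitz constant of $T$ can always serve as $L$. If $H$ is the distribution function of $T(W)$, then on the event in the theorem

$$
|H(\hat q_\alpha)-\alpha|\le\delta+\sup_xP\{x\le T(W)\le x+\eta\hat\sigma L\}. \tag{7}
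$$

Consider any sequence of problems in which $T(W)/(\hat\sigma L)$, suitably centered, has a continuous limit law. By (7), $H(\hat q_\alpha)\to\alpha$ in probability whenever $b,R\to\infty$, however slowly, and $\kappa\to0$. For fully frozen states the last condition is $h_{\max}\to0$, which allows every $p=o(n)$ in balanced designs. For $\lambda=1$ it holds for all designs.

### 4.2 Arbitrary roots

Convexity can be dropped in two settings. The first is the wild bootstrap. The second is the smoothed residual bootstrap, which adds independent $N(0,\tau^2)$ noise to each resampled residual. By (2), its standardized error has the law of $\tilde W=W+\tau Z$, with $Z\sim N(0,I_p)$ independent of $W$. We generate it as $\tilde W^{(t)}=W^{(t)}+\tau Z^{(t)}$ with fresh normal vectors, at an extra cost of $O(p^2)$ per replicate.

**Theorem 4.** *Suppose Assumption 1 holds.*

1. *For the wild version and every function $g$,*
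$$
\operatorname{Var}\bar g\le\Big(\frac1R+\frac1b\Big)\operatorname{Var}g(W).
$$
2. *Let $K=\max_i|\hat r_i|$ and $C_\tau=2\hat\sigma^2/\tau^2+\hat\sigma^4/\tau^4$. Suppose that $h_{\max}\le\tau^2/K^2$ or $\lambda\ge K^2/\tau^2$. For every measurable $g$ with $Eg(\tilde W)^2<\infty$,*
$$
\operatorname{Var}\Big\{\frac1R\sum_{t=1}^Rg(\tilde W^{(t)})\Big\}\le\Big(\frac1R+\frac1b+\kappa C_\tau\Big)\operatorname{Var}g(\tilde W).
$$

Both parts apply to the indicator of any event, and hence to distribution functions and $p$-values. With $b=R$, the variance in part 1 is at most twice that of $R$ independent replicates. In part 2 the factor is at most four if also $\lambda\ge\max(C_\tau,K^2/\tau^2)$.

### 4.3 Lower bounds

Let $\gamma_4=n^{-1}\sum_i\hat r_i^4/\hat\sigma^4$. This exceeds one unless all residuals have the same magnitude.

**Theorem 5.** *Suppose Assumption 1 holds.*

1. *For every real $b\times n$ matrix $J$ with $JU\neq0$, the vector $W_J=U'J'\epsilon^*_{(b)}$ satisfies*
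$$
\frac{\operatorname{Var}\|W_J\|^2}{(E\|W_J\|^2)^2}\ge\frac{\gamma_4-1}{b},
\qquad\text{whereas}\qquad
\frac{\operatorname{Var}\|W\|^2}{(E\|W\|^2)^2}\le\frac{\max(2,\gamma_4-1)}{p}.
$$
2. *Let $S$ be any random symmetric $p\times p$ matrix of rank at most $d$, where $1\le d\le p$. There is a nonrandom unit vector $v$ with*
$$
E\{v'Sv-E(v'W)^2\}^2\ge\frac{2\hat\sigma^4}{d+2}\Big(1-\frac dp\Big).
$$

By part 1, no concatenation matrix reproduces the first two moments of $\|W\|^2$ unless $b\ge p\min\{1,(\gamma_4-1)/2\}$. This applies to every realization of a random $J$, so reordering, signing or weighting the copies cannot achieve what rotation does.

Part 1 is also consistent with Table 1 of Ganguly et al. (2023). At $b\approx224$ and $p=200$, SRB is accurate in their logistic example, whose Pearson residuals are close to $\pm1$. It is markedly less accurate in their Poisson example.

Part 2 is a variant of the bound of Welch (1974). With $d=R$, it applies to the second moment matrix of any $R$ replicates, however they are produced. For $g(w)=(v'w)^2$, the right side of (6) is at most $\hat\sigma^4\{2\max(2,\gamma_4-1)+8\}/R$. Thus, when $p\ge2R$ and $\gamma_4$ is bounded, no averaging of $R$ replicates improves on RSRB for all contrast variances by more than a constant factor.

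## 5. Choice of $b$ and $\lambda$ in practice

First choose $R$ as for the ordinary bootstrap. Taking $b=cR$ then inflates the leading variance term by a factor of at most $1+1/c$. For $R=100$, the choice $b=100$ gives a factor of at most $2$, and $b=1000$ gives at most $1.1$, whatever $n$ and $p$ are.

For averages of convex roots, $\lambda=0$ gives (6) when $b=R$ and $h_{\max}\le2/R$. Otherwise $\lambda=1$ does so.

For quantiles of an unsmoothed root, suppose the last term of (7) is $O(\eta)$ at the scales involved. Balancing $\delta$ and $\eta$ then gives an error in level of order $R^{-1/2}+b^{-1/2}+\kappa^{1/4}$. This is $O(R^{-1/2})$ if $b=R$ and either $h_{\max}\le R^{-2}$ or $\lambda=R$. In both cases the cost per replicate is free of $n$.

## 6. Discussion

The computational idea behind SRB is to freeze a grouping of the rows and draw once per group. We have shown that this idea does not itself force $b$ to grow with the sample size or the dimension. The dependence on the dimension comes from copying residuals, and rotating mean-zero tables removes it.

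Our results compare RSRB with the bootstrap it replaces, so they give valid inference only where that bootstrap does. The replicates are dependent, and our probability bounds rest on second moments. We have proved operation counts but have not measured running times.

Two questions remain open. The first is whether the term $\kappa^{1/4}$ for unsmoothed quantiles can be improved to $\kappa^{1/2}$. The second is whether a bound like (1) holds for estimators that are fully refitted and hence nonlinear in the resampled residuals.

## Appendix

### A.1 Proof of Theorem 1

**Result 1.** *A mixture of the form (4), with $|\Omega|\le n$, can be computed in $O(n)$ operations.*

**Proof:** Consider at most $n$ items with weights $w_k>0$ and values $x_k$, where $\sum_k w_kx_k=0$. Make each item of value zero a component by itself. While items remain, choose $k$ and $l$ with $x_k>0>x_l$, and put $z=\min(w_kx_k,w_l|x_l|)$. Move weight $z/x_k$ from item $k$ and weight $z/|x_l|$ from item $l$ into a new component.

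Both the new component and the remainder have weighted sum zero, and at least one item is exhausted. After normalization we obtain a mixture of at most $n$ components, each with at most two items and mean value zero. Keeping separate lists of positive and negative items makes the cost $O(n)$.

Apply this to the atoms of $\hat F$. It gives $\hat F=\sum_k w_kG_k$, where each $G_k$ has at most two atoms, mean zero and some variance $s_k^2$. Since $\sum_k w_k(s_k^2-\hat\sigma^2)=0$, we may apply it again to the items $G_k$ with values $s_k^2-\hat\sigma^2$. Each new component mixes at most two of the $G_k$, and has mean zero and variance $\hat\sigma^2$. ∎

*Part 1.* Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\nu$ be the product of $\mu$ and the uniform law on $\mathbb T$. Write $V$ for the collection of all $V_j^{(t)}$. Using the states current at step $t$, define

$$
y_i^{(t)}=\big(\omega_i,\ \xi_i+V_{j_i}^{(t)}\big)\in\Omega\times\mathbb T .
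$$

The state sequences of different rows are independent, stationary and independent of $V$. A shifted uniform phase is uniform. Hence, given $V$, the variables $y_1^{(t)},\dots,y_n^{(t)}$ are independent with law $\nu$. By (4), $Q_\omega(x)$ has law $\hat F$ when $(\omega,x)\sim\nu$. This proves part 1.

*Part 2.* An alias table, built in $O(n)$ operations, samples from $\mu$ in constant time (Vose, 1991). Draw $V$ in advance and sort the $R$ values of each group $j$ as $v_{j1}\le\dots\le v_{jR}$. This costs $O(bR\log R)$.

Let $a_i$ be the $i$th column of $(X'X)^{-1}X'$. For a row in group $j$, put $z_{il}=Q_{\omega_i}(\xi_i+v_{jl})$ and $z_{i0}=0$. At most five of the differences $z_{il}-z_{i,l-1}$ are nonzero, and binary search locates them in $O(\log R)$ operations. The arrays

$$
D_j[l]=\sum_{i:\,j_i=j}a_i(z_{il}-z_{i,l-1}),\qquad l=1,\dots,R,
$$

can therefore be filled in $O\{n(p+\log R)+bRp\}$ operations.

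The contribution of group $j$ to $\hat\beta^{(t)}-\hat\beta$ is the partial sum of $D_j$ up to the rank of $V_j^{(t)}$. If $\lambda=0$, all partial sums and all replicates take a further $O(bRp)$ operations.

If $\lambda>0$, store each $D_j$ in a balanced binary tree of partial sums, built in $O(Rp)$ operations. Changing an entry or reading a partial sum then costs $O(p\log R)$. A replicate needs $b$ readings, and replacing a state changes at most ten entries. The expected number of replacements is at most $R\sum_i\rho_i\le\lambda pR$. Their times can be generated in advance from geometric waiting times, at expected cost $O(n+R+\lambda pR)$. Adding these costs proves part 2. ∎

### A.2 Proof of Theorem 2

Realize $W=\sum_i u_i\epsilon_i$ with $\epsilon_i=Q_{\omega_i}(x_i)$ and independent pairs $(\omega_i,x_i)\sim\nu$. Given $\boldsymbol\omega=(\omega_1,\dots,\omega_n)$, the $\epsilon_i$ are independent with mean zero and variance $\hat\sigma^2$. Rows with $h_i=0$ do not affect $W$, and we omit them. Let $\mathcal I=\{i:\rho_i<1\}$.

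For a function $g$, put $f(\boldsymbol\omega)=E\{g(W)\mid\boldsymbol\omega\}$, and let $E_i$ denote integration over $\omega_i$ alone. Define

$$
\mathcal D(g)^2=\sum_{i\in\mathcal I}\frac{E(f-E_if)^2}{h_i}.
$$

Then $\mathcal D$ is a seminorm in $g$ that vanishes on constants. Since $E_i$ is an orthogonal projection,

$$
E(f-E_if)^2\le E(f-f_i)^2\quad\text{for every } f_i \text{ not depending on }\omega_i. \tag{8}
$$

**Result 2.** *For every function $g$,*

$$
\operatorname{Var}\bar g\le\Big(\frac1R+\frac1b\Big)\operatorname{Var}g(W)+\kappa\,\mathcal D(g)^2 .
$$

**Proof:** Take a real orthonormal basis $\chi_0=1,\chi_1,\dots$ of $L^2(\mu)$. The functions $\phi_{k,m}(\omega,x)=\chi_k(\omega)e^{2\pi\mathrm imx}$, with $m\in\mathbb Z$, form an orthonormal basis of $L^2(\nu)$. Since $g(W)$ takes finitely many values, it has an $L^2$ expansion

$$
g(W)=\sum_{\mathbf k,\mathbf m}c_{\mathbf k,\mathbf m}\prod_i\phi_{k_i,m_i}(\omega_i,x_i).
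$$

The terms with $\mathbf m=0$ form the expansion of $f$. Consequently,

$$
E(f-E_if)^2=\sum_{\mathbf k:\,k_i\ne0}|c_{\mathbf k,0}|^2. \tag{9}
$$

Fix $s\ne t$ and put $\Delta_j=V_j^{(s)}-V_j^{(t)}$. Row $i$ is not redrawn between these steps with probability $(1-\rho_i)^{|s-t|}$. If it is redrawn, then $y_i^{(s)}$ and $y_i^{(t)}$ are independent given $V$. Integrating over the state gives

$$
E\Big\{\phi_{k,m}(y_i^{(s)})\,\overline{\phi_{k',m'}(y_i^{(t)})}\ \Big|\ V\Big\}=
\begin{cases}
0,&(k,m)\ne(k',m'),\\[2pt]
1,&(k,m)=(k',m')=(0,0),\\[2pt]
(1-\rho_i)^{|s-t|}\,b^{-1}\sum_je^{2\pi\mathrm im\Delta_j},&\text{otherwise.}
\end{cases}
$$

Each vector $(y_i^{(t)})_i$ has the product law, so the covariance is continuous in the $L^2$ norm and can be computed term by term. The rows are independent given $V$. Therefore

$$
\operatorname{Cov}\{g(W^{(s)}),g(W^{(t)})\}
=\sum_{(\mathbf k,\mathbf m)\ne0}|c_{\mathbf k,\mathbf m}|^2\,\theta(\mathbf m)\prod_{i:\,(k_i,m_i)\ne(0,0)}(1-\rho_i)^{|s-t|}, \tag{10}
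$$

where $\theta(\mathbf m)=E\prod_i\big(b^{-1}\sum_je^{2\pi\mathrm im_i\Delta_j}\big)$.

The $\Delta_j$ are independent and uniform on $\mathbb T$. Expanding the product shows that

$$
\theta(\mathbf m)=P\Big(\sum_{i:\,j_i=j}m_i=0\ \text{ for every } j\Big),
$$

where the labels $j_i$ are independent and uniform.

Suppose $m_{i_0}\neq0$, and condition on all labels other than $j_{i_0}$. The event requires that exactly one group have a nonzero sum over the remaining rows, and that $j_{i_0}$ be that group. Hence $0\le\theta(\mathbf m)\le1/b$ for $\mathbf m\ne0$. These terms contribute at most $\operatorname{Var}g(W)/b$ to (10).

For the other terms, $\theta(0)=1$. With $A_{\mathbf k}=\prod_{i:\,k_i\ne0}(1-\rho_i)$, we obtain

$$
\operatorname{Var}\bar g\le\Big(\frac1R+\frac1b\Big)\operatorname{Var}g(W)+\sum_{\mathbf k\ne0}|c_{\mathbf k,0}|^2\,\frac1{R^2}\sum_{s\ne t}A_{\mathbf k}^{|s-t|}. \tag{11}
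$$

If $k_i\neq0$ for some $i\notin\mathcal I$, then $A_{\mathbf k}=0$. Otherwise take any $i$ with $k_i\ne0$. Then $i\in\mathcal I$ and $1-A_{\mathbf k}\ge\rho_i=\lambda h_i$. Summing a geometric series, and reading $2/0$ as $\infty$, gives

$$
\frac1{R^2}\sum_{s\ne t}A_{\mathbf k}^{|s-t|}\le\min\Big\{1,\frac2{R\lambda h_i}\Big\}\le\frac\kappa{h_i}.
$$

The last sum in (11) is thus at most $\kappa\sum_{i\in\mathcal I}h_i^{-1}\sum_{\mathbf k:\,k_i\ne0}|c_{\mathbf k,0}|^2$. By (9), this equals $\kappa\mathcal D(g)^2$. ∎

**Result 3.** *If $g$ is convex, then $\mathcal D(g)^2\le\hat\sigma^2E\|\nabla g(W)\|^2$.*

**Proof:** Put

$$
f_i=E\{g(W-u_i\epsilon_i)\mid\boldsymbol\omega\},\qquad M_i=E\{\epsilon_i\nabla g(W)\mid\boldsymbol\omega\}\in\mathbb R^p.
$$

The function $f_i$ does not depend on $\omega_i$. Given $\boldsymbol\omega$, the variable $\epsilon_i$ has mean zero and is independent of $W-u_i\epsilon_i$. Jensen's inequality therefore gives $f\ge f_i$.

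The subgradient inequality gives $g(W)-g(W-u_i\epsilon_i)\le\epsilon_iu_i'\nabla g(W)$. Hence

$$
0\le f-f_i\le u_i'M_i,\qquad\text{and so}\qquad \frac{(f-f_i)^2}{h_i}\le\|M_i\|^2 .
$$

Given $\boldsymbol\omega$, the variables $\epsilon_i/\hat\sigma$ are orthonormal. Bessel's inequality, applied to each coordinate of $\nabla g(W)$, yields

$$
\sum_i\|M_i\|^2\le\hat\sigma^2E\{\|\nabla g(W)\|^2\mid\boldsymbol\omega\}.
$$

Take expectations and use (8). ∎

Theorem 2 follows from Results 2 and 3. ∎

### A.3 Proof of Theorem 3

Put $\ell=\eta\hat\sigma L$. For real $x$, define

$$
\psi_x=1-\frac{(T-x)_+-(T-x-\ell)_+}{\ell},
\qquad\text{so that}\qquad
\mathbf 1\{T\le x\}\le\psi_x\le\mathbf 1\{T<x+\ell\}.
$$

For every $z$, the function $(T-z)_+$ is convex with subgradient $\mathbf 1\{T>z\}\nabla T$. Result 3 and the triangle inequality give $\mathcal D(\psi_x)\le2\hat\sigma L/\ell=2/\eta$. Since $0\le\psi_x\le1$, Result 2 gives

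$$
\operatorname{Var}\bar\psi_x\le\frac1{4R}+\frac1{4b}+\frac{4\kappa}{\eta^2}.
$$

For $x=q_{\alpha+\delta}$ we have $E\bar\psi_x\ge\alpha+\delta$, while $\hat q_\alpha>x+\ell$ implies $\bar\psi_x<\alpha$.

For $x=q_{\alpha-\delta}-\ell$ we have $E\bar\psi_x\le P\{T(W)<q_{\alpha-\delta}\}\le\alpha-\delta$, while $\hat q_\alpha<x$ implies $\bar\psi_x\ge\alpha$.

Apply Chebyshev's inequality to each of these two events and add the bounds. ∎

### A.4 Proof of Theorem 4

*Part 1.* The derivation of (11) applies to any bounded measurable function of the pairs $(\omega_i,x_i)$. In the wild version $\Omega$ has one element, so the last sum in (11) is empty.

*Part 2.* We may assume $Eg(\tilde W)=0$. On the finite support of $W$, define $g_\tau(w)=Eg(w+\tau Z)$. Conditioning on all the $W^{(t)}$ shows that the variance to be bounded equals

$$
\operatorname{Var}\bar g_\tau+\frac1RE\operatorname{Var}\{g(\tilde W)\mid W\}.
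$$

By Result 2 and the law of total variance, this is at most

$$
\Big(\frac1R+\frac1b\Big)\operatorname{Var}g(\tilde W)+\kappa\mathcal D(g_\tau)^2.
$$

It remains to prove that $\mathcal D(g_\tau)^2\le C_\tau Eg(\tilde W)^2$. Under either hypothesis of the theorem, $K^2h_i\le\tau^2$ for all $i\in\mathcal I$.

Here $f=E\{g(\tilde W)\mid\boldsymbol\omega\}$. Let $f_i=E\{g(\tilde W-u_i\epsilon_i)\mid\boldsymbol\omega\}$, which does not depend on $\omega_i$. Shifting the normal vector $Z$ gives

$$
d_i:=f_i-f=E\{g(\tilde W)(\Lambda_i-1)\mid\boldsymbol\omega\},
\qquad
\Lambda_i=\exp\Big(-\frac{\epsilon_iu_i'Z}{\tau}-\frac{\epsilon_i^2h_i}{2\tau^2}\Big).
$$

These expectations are finite by the Cauchy–Schwarz inequality. Integrating over $Z$, we find for $i,k\in\mathcal I$ that

$$
\Gamma_{ik}:=E\{(\Lambda_i-1)(\Lambda_k-1)\mid\boldsymbol\omega\}
=E\Big\{\exp\Big(\frac{\epsilon_i\epsilon_k\,u_i'u_k}{\tau^2}\Big)-1\ \Big|\ \boldsymbol\omega\Big\}.
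$$

The exponent lies in $[-1,1]$. We have $e^x-1\le2x$ on $[0,1]$, and $0\le e^x-1-x\le x^2$ on $[-1,1]$. For $i\neq k$ the linear term has conditional mean zero. It follows that

$$
0\le\Gamma_{ii}\le\frac{2\hat\sigma^2h_i}{\tau^2},\qquad
0\le\Gamma_{ik}\le\frac{\hat\sigma^4(u_i'u_k)^2}{\tau^4}\quad(i\ne k).
$$

By (2), the $i$th row sum of $\Gamma$ is at most $C_\tau h_i$. Since $\Gamma$ is symmetric with nonnegative entries, $z'\Gamma z\le C_\tau\sum_ih_iz_i^2$ for every vector $z$.

Take $z_i=d_i/h_i$, and put $\Sigma=\sum_{i\in\mathcal I}d_i^2/h_i$. The Cauchy–Schwarz inequality gives

$$
\Sigma=E\Big\{g(\tilde W)\sum_{i\in\mathcal I}z_i(\Lambda_i-1)\ \Big|\ \boldsymbol\omega\Big\}
\le\big[E\{g(\tilde W)^2\mid\boldsymbol\omega\}\big]^{1/2}(C_\tau\Sigma)^{1/2}.
$$

Thus $\Sigma\le C_\tau E\{g(\tilde W)^2\mid\boldsymbol\omega\}$. Take expectations and use (8). ∎

### A.5 Proof of Theorem 5

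*Part 1.* Let $N$ be a symmetric matrix, and let $\epsilon$ have independent coordinates with law $\hat F$. Then

$$
E\,\epsilon'N\epsilon=\hat\sigma^2\operatorname{tr}N,\qquad
\operatorname{Var}(\epsilon'N\epsilon)=\hat\sigma^4\Big\{(\gamma_4-1)\sum_jN_{jj}^2+2\sum_{j\ne k}N_{jk}^2\Big\}.
$$

For $\|W_J\|^2$, take the $b\times b$ matrix $N=JUU'J'$ and use $\sum_jN_{jj}^2\ge(\operatorname{tr}N)^2/b$. For $\|W\|^2$, take $N=UU'$, for which $\operatorname{tr}N=\sum_{j,k}N_{jk}^2=p$. This proves part 1.

The choice $N=Uvv'U'$ with $\|v\|=1$ also gives $\operatorname{Var}\{(v'W)^2\}\le\hat\sigma^4\max(2,\gamma_4-1)$, as used in Section 4.3.

*Part 2.* Rescale so that $\hat\sigma=1$. Then $E(v'W)^2=1$ for every unit vector $v$. Put $M=S-I_p$ and $x=\operatorname{tr}S$. The average of $(v'Mv)^2$ over the unit sphere is

$$
\frac{2\operatorname{tr}M^2+(\operatorname{tr}M)^2}{p(p+2)}.
$$

The rank condition gives $\operatorname{tr}S^2\ge x^2/d$. The numerator is therefore at least

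$$
\frac{d+2}{d}x^2-2(p+2)x+p(p+2)\ \ge\ \frac{2(p+2)(p-d)}{d+2},
$$

where we have minimized over $x$. Taking expectations over $S$ shows that the claimed bound holds on average over $v$. It therefore holds for some $v$. ∎
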